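# Learning with the Logistic Loss Needs a Second Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the conditional class probability $\eta$ is Hölder-$\beta$ smooth on $[0,1]^d$, deep ReLU networks trained with the logistic loss attain the minimax rate $n^{-\beta/(\beta+d)}$ for the excess logistic risk. (Logarithmic factors are omitted in this abstract.) The known constructions first approximate $\eta$ and then take a logarithm. For least squares, one hidden layer is optimal over a wide range of $\beta$, so we ask whether the second stage can be dropped. It cannot, for any $d\ge2$ and any $\beta>0$. A network with one hidden layer, arbitrary weights and logarithmically bounded output needs $\delta^{-d/\beta-1/4}$ neurons to reach excess risk $\delta$, even for uniformly distributed inputs. The exponent is exact for $\beta\le1$, and for $\beta\le2$ under a boundary condition. In this range, the best rate of empirical logistic risk minimization over shallow networks is $n^{-4\beta/(5\beta+4d)}$. More smoothness does not remove the curse of dimensionality, since a fixed quartic polynomial $\eta$ requires $\delta^{-(2d-1)/6}$ neurons. In contrast, two hidden layers attain the minimax rate for all $\beta<2d$. The lower bounds come from an inequality that limits how well a shallow network can confine an oscillation to one part of the cube.

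**Keywords and phrases:** shallow neural networks; depth separation; binary classification; logistic loss; generalization analysis

## 1 Introduction

This paper concerns the number of hidden layers needed by ReLU networks that are trained with the logistic loss $\phi(t)=\log(1+e^{-t})$. Let $P$ be the distribution of $(X,Y)\in[0,1]^d\times\{-1,1\}$, with marginal $P_X$ and conditional probability function $\eta(x)=P(\{1\}|x)$. Write $\bar l(t)=1/(1+e^{-t})$. The excess logistic risk of a function $f$ is
$$
\mathcal E_P^\phi(f)=\mathbb E\phi(Yf(X))-\inf_g\mathbb E\phi(Yg(X))=\int \mathrm{KL}\big(\eta\,\|\,\bar l(f)\big)\,dP_X ,
$$
where $\mathrm{KL}$ is the divergence between two Bernoulli laws. The target function is the logit $f^*=\log\frac{\eta}{1-\eta}$. Given an i.i.d. sample of size $n$, an empirical risk minimizer (ERM) over a class $\mathcal F$ is a measurable choice
$$
\hat f_n\in\arg\min_{f\in\mathcal F}\frac1n\sum_{i=1}^n\phi(Y_if(X_i)).
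$$

Zhang, Shi and Zhou [1] proved that, for Hölder-$\beta$ smooth $\eta$, ERM over ReLU networks of depth of order $\log n$ attains the rate $((\log n)^5/n)^{\beta/(\beta+d)}$. They also proved that the exponent is minimax optimal. The logit is singular where $\eta$ vanishes, and their network handles this in two stages: one subnetwork approximates $\eta$, and another approximates the logarithm near zero.

Is this composition necessary? For least squares on the same classes, one hidden layer is already optimal up to logarithms when $\beta<(d+3)/2$ [4]. We show that for the logistic loss it never is.

The reason can be described informally. To reach excess risk $\delta$, a network must reproduce oscillations of $f^*$ of unit amplitude and frequency $\delta^{-1/\beta}$ in regions where $\eta\approx\delta$. In regions where $\eta$ is moderate, it must be accurate to $\sqrt\delta$. The kinks of a shallow network run across the whole cube, so the neurons used in the first kind of region disturb the second. Suppressing this disturbance multiplies the width by $\delta^{-1/4}$.

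We prove the following for every $d\ge2$, up to logarithmic factors.

- A shallow network with arbitrary weights and logarithmically bounded output needs $\delta^{-d/\beta-1/4}$ neurons in the worst case (Theorem 2.3). We give a matching construction for $\beta\le2$, with a boundary condition when $\beta>1$ (Theorem 2.1).
- For a fixed quartic polynomial $\eta$, such a network needs $\delta^{-(2d-1)/6}$ neurons (Theorem 2.4).
- ERM over shallow networks misses the minimax rate by a power of $n$, however the width, sparsity and weight bound are tuned (Theorem 2.5). For $\beta\le 2$, under the same boundary condition, its best rate is $n^{-4\beta/(5\beta+4d)}$.
- ERM over networks with two hidden layers attains the minimax rate for all $\beta<2d$ (Theorem 2.2).

Section 2 states the results, Section 3 compares them with earlier work, and Section 4 concludes. Appendix A collects risk bounds, Appendix B treats approximation by shallow networks, and Appendix C proves the theorems.

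### 1.1 Conventions and Notations

We fix $d\ge2$ and $\beta,r>0$. Positive constants $c,C$ depend only on these and on other parameters declared fixed, and may change from line to line. The same applies to the thresholds in "small $\delta$" and "large $n$". We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\mathscr B(a,R)$ for a closed ball. The Fourier transform of a measure is $\hat\nu(\xi)=\int e^{-i\xi\cdot v}d\nu(v)$.

Let $k=\lceil\beta\rceil-1$. As in [1], the Hölder norm of a function is the largest supremum norm of its derivatives of order at most $k$, plus the largest Hölder-$(\beta-k)$ seminorm of those of order $k$. The ball of radius $r$ on a domain $D$ is $\mathcal B^\beta_r(D)$. We use two classes of distributions, with no condition on $P_X$:

- $\mathcal H_1$ consists of all $P$ whose $\eta$ agrees $P_X$-a.s. with a member of $\mathcal B_r^\beta([0,1]^d)$. This is the class $\mathcal H_1^{d,\beta,r}$ of [1].
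- $\mathcal H_*\subset\mathcal H_1$ consists of all $P$ whose $\eta$ agrees $P_X$-a.s. with a $[0,1]$-valued member of $\mathcal B_r^\beta(\mathbb R^d)$.

For $\beta\le1$ the two classes coincide: clip the function to $[0,1]$ and compose it with the projection onto the cube.

### 1.2 Spaces of Fully Connected Neural Networks

Let $\sigma(t)=\max\{t,0\}$. Following [1], $\mathcal F_d(G,N,S,B,F)$ consists of the functions
$$
f(x)=W_L\,\sigma\big(\cdots\sigma(W_0x-c_1)\cdots-c_L\big),\qquad 1\le L\le G,
$$
with at most $N$ neurons in each hidden layer and at most $S$ nonzero parameters. All parameters are bounded by $B$ in absolute value, and $|f|\le F$ on $[0,1]^d$. We allow $S=\infty$ and $B=\infty$.

A *shallow network of width $N\ge1$* is a function
$$
f(x)=\sum_{j=1}^Na_j\,\sigma(w_j\cdot x-c_j)
$$
with arbitrary real parameters. When the representation is normalized so that $\|w_j\|_\infty\le1$ and $|c_j|\le1$, we call $\sum_j|a_j|$ its *mass*.

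## 2 Main Results

### 2.1 Main Upper Bounds

**Theorem 2.1.** *Let $0<\beta\le2$, and put $G=1$, $\gamma=\frac d\beta+\frac14$ and $\mathcal H=\mathcal H_*$. There is a constant $C$ such that, for small $\delta$, the class*
$$
\mathcal F_\delta=\mathcal F_d\Big(G,S_\delta,S_\delta,\delta^{-C},2\log\tfrac1\delta\Big),\qquad S_\delta=C\delta^{-\gamma}\log\tfrac1\delta,
$$
*satisfies $\inf_{f\in\mathcal F_\delta}\mathcal E^\phi_P(f)\le\delta$ for every $P\in\mathcal H$. For large $n$ and $\delta=((\log n)^4/n)^{1/(1+\gamma)}$, any ERM over $\mathcal F_\delta$ satisfies*
$$
\sup_{P\in\mathcal H}\mathbb E\,\mathcal E_P^\phi(\hat f_n)\le C\Big(\frac{(\log n)^4}{n}\Big)^{\frac1{1+\gamma}}.
$$

A second hidden layer removes the term $\frac14$.

**Theorem 2.2.** *Let $0<\beta<2d$. The conclusions of Theorem 2.1 hold with $G=2$, $\gamma=\frac d\beta$ and $\mathcal H=\mathcal H_1$.*

The resulting exponents are $\frac{4\beta}{5\beta+4d}$ and $\frac\beta{\beta+d}$. The second is the minimax exponent [1, Corollary 2.1].

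### 2.2 Main Lower Bounds

Our main theorem shows that one hidden layer cannot avoid the term $\frac14$.

**Theorem 2.3.** *Let $\beta>0$. For every small $\delta$ there is a $P\in\mathcal H_*$ with uniform marginal that has the following property. Let $F\ge\log\frac1\delta$, and let $f$ be a shallow network of width $N$ with $|f|\le F$ on the cube and $\mathcal E^\phi_P(f)\le\delta$. Then*
$$
NF\ \ge\ c\,\delta^{-\frac d\beta-\frac14}.
$$

No bound on the weights is assumed. For large $\beta$ there is a second obstruction, which involves a single distribution.

**Theorem 2.4.** *Let $\beta>0$. There is a $P\in\mathcal H_*$ with uniform marginal, whose $\eta$ is a polynomial of degree four, that has the following property. Let $\delta$ be small and $F\ge\log\frac1\delta$. If $f$ is a shallow network of width $N$ with $|f|\le F$ on the cube and $\mathcal E^\phi_P(f)\le\delta$, then*
$$
NF^d\ \ge\ c\,\delta^{-\frac{2d-1}6}.
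$$

For this distribution, Theorem 2.2 with $\beta$ close to $2d$ gives networks with two hidden layers and $\delta^{-1/2-o(1)}$ parameters, in every fixed dimension.

One might hope to compensate by using a very wide network with small weights. The next theorem excludes this.

**Theorem 2.5.** *Let $\beta>0$ and fix $\kappa\ge1$. For large $n$, for all $N,S,B$ and all $F\le(\log n)^\kappa$, any ERM over $\mathcal F_d(1,N,S,B,F)$ satisfies*
$$
\sup_{P\in\mathcal H_*}\mathbb E\,\mathcal E_P^\phi(\hat f_n)\ \ge\ (\log n)^{-C}\,n^{-\min\left\{\frac{4\beta}{5\beta+4d},\ \frac6{2d+5}\right\}}.
$$

Together with the upper bounds, this gives the following.

**Corollary 2.6.** *Consider ERM over $\mathcal F_d(G,N,S,B,F)$ with polylogarithmic $F$, and ignore logarithmic factors.*

1. *For $0<\beta<2d$, the smallest $G$ for which ERM can attain the minimax rate on $\mathcal H_1$ is $G=2$.*
2. *For $0<\beta\le2$, the best rate on $\mathcal H_*$ with $G=1$ is $n^{-4\beta/(5\beta+4d)}$. For $\beta\le1$ this is also the best rate on $\mathcal H_1$.*

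The gap can be large. For $\beta=d$, two hidden layers achieve $n^{-1/2}$, while one hidden layer cannot do better than $n^{-6/(2d+5)}$.

## 3 Discussions on Related Work

The optimal exponent for the excess logistic risk is attained in [1], and by Bos and Schmidt-Hieber [2] in the multiclass setting, with depth at least of order $\log n$. The later paper [3] obtains optimal misclassification rates with the hinge loss. To our knowledge, no earlier result shows that the logistic loss calls for more depth than the square loss. Theorem 2.2 lowers the sufficient depth to two for $\beta<2d$. It uses polynomially large weights, whereas [1] also permits $B=1$. Two ideas are taken from [1]: splitting the logarithm over dyadic ranges, and placing the hard part of $\eta$ near zero.

Shallow networks approximate smooth functions at optimal rates over a substantial range of smoothness; see Petrushev [5], Yang and Zhou [4], and Mao, Siegel and Xu [6]. Appendix B builds on the ridge decompositions in this literature and on stratified sampling [7, 8].

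There are two standard sources of lower bounds in fixed dimension. Counting parameters leads to the factor $\delta^{-d/\beta}$. Counting linear pieces along lines, as Safran and Shamir do [9], leads to $\delta^{-1/4}$. Together they give only the larger of the two. Theorem 2.3 gives their product.

The depth separations of Eldan and Shamir [10], Daniely [11] and Safran [12] use specially built targets in growing dimension. The preprint [13] separates one hidden layer from two on Hölder classes in terms of a norm budget. Our separation counts neurons, allows arbitrary weights, and holds on classes where the square loss shows no such gap.

Chui, Li and Mhaskar [14] showed, in qualitative form, that one hidden layer cannot provide localized approximation. Ongie et al. [15] found related obstructions through the Radon transform. Proposition C.1 is a quantitative statement of this kind. Its proof uses the classical fact behind Prony's method, that Toeplitz matrices built from an $N$-term exponential sum have rank at most $N$. Lemma C.3 is in the spirit of the bounds for exponential sums without frequency separation in [16].

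## 4 Conclusion

On ordinary Hölder classes, the logarithm in the target function of the logistic loss forces a second hidden layer. The cost of omitting that layer is a power of the sample size, which we have determined exactly for low smoothness.

We have not determined the exact shallow exponent for $\beta>2$, or on all of $\mathcal H_1$ for $1<\beta\le2$, although our lower bounds hold there. The lower bounds weaken if $F$ grows polynomially. They concern the logistic risk, and they do not address the misclassification error.

## Appendix A. Risk Bounds and Covering Numbers

The following is [1, Theorem 2.1] combined with Lemma C.10 and Corollary A.1 of that paper, as in the proof of its Theorem 2.3. For $F\ge1$ and finite $N,S,B$, any ERM over $\mathcal F=\mathcal F_d(G,N,S,B,F)$ satisfies, for every $P$,
$$
\mathbb E\,\mathcal E^\phi_P(\hat f_n)\le 2\inf_{f\in\mathcal F}\mathcal E_P^\phi(f)+\frac{CF^2}{n}(S+Gd+1)(2G+5)\log\big(n(N\vee d+1)(B\vee1)(2G+2)\big).\tag{A.1}
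$$

We also need two pointwise estimates. For $\eta\in[0,1]$ and $0<\delta\le\frac12$, put
$$
g_\delta=\log\frac{\eta+\delta}{1-\eta+\delta},\qquad \omega=\Big(\frac{\delta}{\eta(1-\eta)+\delta}\Big)^{1/2}\in[\sqrt\delta,1].
$$

**Lemma A.1.** *(a) If $0<\eta<1$, then $\mathrm{KL}(\eta\|\bar l(f^*+u))\ge\eta(1-\eta)\frac{u^2}{2+|u|}$ for all real $u$.*

*(b) If $|f-g_\delta|\le C_0\omega$, then $\mathrm{KL}(\eta\|\bar l(f))\le C\delta$, where $C$ depends only on $C_0$.*

*Proof.* Both parts use $e^{-|u|}\le\bar l'(a+u)/\bar l'(a)\le e^{|u|}$.

(a) The divergence vanishes to first order at $u=0$, and its second derivative is $\bar l'(f^*+u)\ge\eta(1-\eta)e^{-|u|}$. Integrate twice and use $e^{-t}-1+t\ge t^2/(2+t)$ for $t\geq0$.

(b) Put $q=\bar l(f)$ and $\rho=\eta(1-\eta)+\delta$. Between $f$ and $g_\delta$, the derivative $\bar l'$ is comparable to $\rho$. Also $|\bar l(g_\delta)-\eta|\le\delta$. Hence $|q-\eta|\le C\sqrt{\rho\delta}$, and the divergence is at most $(q-\eta)^2/(q(1-q))\le C\delta$. ∎

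## Appendix B. Approximation Theory of Shallow Networks

**Lemma B.1.** *Fix $K>0$. Let $m\ge2$ and $m^{-K}\le\varepsilon\le1$. Let $g$ be a real continuous function with $\|g\|_{L^2(\mathbb R^d)}\le1$ and spectrum in $[-m,m]^d$. Then $g$ is uniformly within $\varepsilon$ on $[0,1]^d$ of a shallow network of width at most $Cm^d\varepsilon^{-1/2}(\log m)^{1/4}$ and mass at most $Cm^{(d+3)/2}$.*

*Proof.* **Step 1: finitely many directions.** Split the spectrum into $d$ double cones according to the coordinate of largest modulus. Consider the cone in which this is the last coordinate; the others are treated alike. Its contribution to $g(x',x_d)$ is
$$
\int_{[-1,1]^{d-1}}g_p(p\cdot x'+x_d)\,dp,\qquad g_p(s)=(2\pi)^{-d}\int_{-m}^m\hat g(\tau p,\tau)|\tau|^{d-1}e^{i\tau s}d\tau .
$$
The functions $g_p$ are real, and Plancherel's theorem gives $\int\|g_p\|_2^2\,dp\le Cm^{d-1}$.

Take a real even Schwartz function $\Phi$ on $\mathbb R^{d-1}$ whose Fourier transform equals $1$ on $[-1,1]^{d-1}$ and vanishes outside $[-2,2]^{d-1}$. Poisson summation gives
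$$
e^{iu\cdot\theta}=\sum_{k\in\mathbb Z^{d-1}}\Phi(u-k)e^{ik\cdot\theta},\qquad \theta\in[-1,1]^{d-1}.
$$
With $u=mp$ and $\theta=\tau x'/m$, we obtain on the cube
$$
g_p(p\cdot x'+x_d)=\sum_k\Phi(mp-k)\,g_p(k\cdot x'/m+x_d).
$$
Integrate over $p$ and discard the terms with $\|k\|_\infty>C_1m$. Since $\Phi$ decays rapidly and $\|g_p\|_\infty\le C\sqrt m\|g_p\|_2$, the total error is at most $\varepsilon/2$ if $C_1$ is large.

What remains, over all cones, is a sum $\sum_{k=1}^{n_0}h_k(\theta_k\cdot x)$. Each $h_k$ has spectrum in $[-m,m]$, and
$$
n_0\le Cm^{d-1},\qquad|\theta_k|\le C,\qquad\sum_k\|h_k\|_2\le Cm^{(d-1)/2}.
$$

**Step 2: unbiased discretization.** Let $J$ be a fixed bounded interval containing all values $\theta_k\cdot x$ on the cube. On $J$, the function $h_k$ is an affine function plus $\int_J\sigma(\cdot-b)h_k''(b)\,db$. Put $V_k=\int_J|h_k''|$. Bernstein's inequality gives $\sum_kV_k\le Cm^{(d+3)/2}$, and the same bound for the sum of the absolute values of the affine coefficients. The affine parts together cost $d+1$ neurons.

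Given $\varepsilon'>0$, cut $J$ at equally spaced points and at equally spaced quantiles of $|h_k''|$. This yields at most $C(1+\sqrt{V_k/\varepsilon'})$ intervals $I$ with $|I|V_I\le\varepsilon'$, where $V_I=\int_I|h_k''|$.

For $b=(1-t)b_0+tb_1\in I=[b_0,b_1]$, let
$$
e_b=\sigma(\cdot-b)-(1-t)\sigma(\cdot-b_0)-t\sigma(\cdot-b_1).
$$
This function vanishes outside the interior of $I$ and is bounded by $|I|$. The integral of $\sigma(\cdot-b)h_k''(b)$ over $I$ equals two neurons plus $\int_Ie_bh_k''(b)\,db$. Replace the last term by $V_I\operatorname{sgn}(h_k''(b))\,e_b$, where $b$ is drawn with density $|h_k''|/V_I$, independently for all $k$ and $I$.

We obtain independent unbiased approximations of the $h_k$, each with uniform error at most $2\varepsilon'$. They use three neurons per interval and have total mass at most $Cm^{(d+3)/2}$.

By Hoeffding's inequality, the total error at a given point exceeds $\varepsilon/4$ with probability at most $2\exp(-\varepsilon^2/(128n_0\varepsilon'^2))$. The error is Lipschitz with constant $Cm^{(d+3)/2}$, so it suffices to control it on a grid of $m^C$ points. Thus, with $\varepsilon'=\varepsilon/(C\sqrt{n_0\log m})$, some outcome has uniform error at most $\varepsilon/2$. By the Cauchy–Schwarz inequality, its width is at most
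$$
Cn_0+C\Big(n_0\sum_kV_k/\varepsilon'\Big)^{1/2}\le Cm^d\varepsilon^{-1/2}(\log m)^{1/4}.\qquad∎
$$

**Corollary B.2.** *Let $\beta<2d$ and let $\varepsilon$ be small. Every $\eta\in\mathcal B^\beta_r([0,1]^d)$ is uniformly within $\varepsilon$ of a shallow network of width at most $C\varepsilon^{-d/\beta}\log\frac1\varepsilon$ and mass at most $\varepsilon^{-C}$.*

*Proof.* Extend $\eta$ to a function with fixed compact support and Hölder norm at most $C$. Convolution with a smooth low-pass kernel gives functions $\eta_m$ with spectrum in $[-m,m]^d$ and
$$
\|\eta-\eta_m\|_\infty+\|\eta-\eta_m\|_2\le Cm^{-\beta}.
$$
Put $m_0=\varepsilon^{1/(2d)-1/\beta}$ and $m_j=2^jm_0$. Stop at an $m_J$ of order $\varepsilon^{-1/\beta}$ for which $\|\eta-\eta_{m_J}\|_\infty\le\varepsilon/2$.

Apply Lemma B.1, after normalization, to $\eta_{m_0}$ and to each $\eta_{m_j}-\eta_{m_{j-1}}$, with absolute accuracy $\varepsilon/(2J+2)$. The total width is at most
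$$
C\varepsilon^{-1/2}\log\tfrac1\varepsilon\,\Big(m_0^d+\sum_{j\le J}m_j^{d-\beta/2}\Big)\le C\varepsilon^{-d/\beta}\log\tfrac1\varepsilon.\qquad∎
$$

## Appendix C. Proofs of Results in the Main Body

### C.1 Proof of Theorem 2.1 and Theorem 2.2

It suffices to construct networks of the stated size with $|f|\le\log\frac1\delta+C$ on the cube and $|f-g_\delta|\le C\omega$ $P_X$-a.s. Lemma A.1(b) then gives excess risk $C\delta$, and we replace $\delta$ by $\delta/C$. The rates follow from (A.1), whose last term is at most $C\delta^{-\gamma}(\log n)^4/n$.

**One hidden layer.** Let $\eta\in\mathcal B_r^\beta(\mathbb R^d)$ take values in $[0,1]$. We first check that $\sqrt\eta$ is Hölder-$\beta/2$ continuous. This is immediate for $\beta\le1$.

For $1<\beta\le2$ we use Glaeser's argument. Since $0\le\eta(x)-h|\nabla\eta(x)|+Ch^\beta$ for all $h>0$, we have $|\nabla\eta|\le C\eta^{1-1/\beta}$. With $h=|x-x'|$, this gives
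$$
|\eta(x')-\eta(x)|\le C\eta(x)^{1-1/\beta}h+Ch^\beta.
$$
If $\eta(x)\le h^\beta$, both values are at most $Ch^\beta$. Otherwise, divide by $\sqrt{\eta(x)}$. In either case $|\sqrt{\eta(x')}-\sqrt{\eta(x)}|\le Ch^{\beta/2}$.

Put $m=\delta^{-1/\beta}$ and $\rho=1+m|x-x'|$. The numbers $a=\sqrt{\eta(x)+\delta}$ and $a'=\sqrt{\eta(x')+\delta}$ satisfy $|a-a'|\le C\rho\sqrt\delta$, and hence $a/a'\le C\rho$. Therefore $|\log a-\log a'|\le C\rho^2\sqrt\delta/a$. The same holds with $1-\eta$ in place of $\eta$, so
$$
|g_\delta(x')-g_\delta(x)|\le C(1+m|x-x'|)^2\,\omega(x).
$$

Convolve $g_\delta\mathbf 1_{[-1,2]^d}$ with $m^d\Phi(m\,\cdot)$, where $\Phi$ is a Schwartz probability density with spectrum in $[-1,1]^d$. The result $g$ satisfies $|g|\le\log\frac2\delta$ and $\|g\|_2\le C\log\frac1\delta$. By the last display and the rapid decay of $\Phi$, we have $|g-g_\delta|\le C\omega$ on the cube.

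Lemma B.1 approximates $g$ to within $\sqrt\delta\le\omega$, with width at most $C\delta^{-d/\beta-1/4}\log\frac1\delta$ and mass at most $\delta^{-C}$. This proves Theorem 2.1.

**Two hidden layers.** Let $\Lambda(s)=\log\min\{\max\{s,1\},2\}$ and $J=\lceil\log_2(2/\delta)\rceil$. Wherever $\eta\in[0,1]$,
$$
\log\frac{\eta+\delta}{\delta}=\sum_{j=0}^{J-1}\Lambda\Big(\frac{\eta+\delta}{2^j\delta}\Big).
$$
In the $j$th term we make two replacements.

- We replace $\Lambda$ by its piecewise linear interpolant with $\lceil2^{j/4}\rceil$ equal pieces on $[1,2]$. This is $1$-Lipschitz, has error at most $2^{-j/2}$, and equals $\Lambda$ outside $[1,2]$.
- We replace $\eta$ by a shallow network with error at most $2^{j/2}\delta/4$, given by Corollary B.2.

The term remains exact unless $(\eta+\delta)/(2^j\delta)\in[\frac34,\frac94]$. At any point this happens for at most two indices $j$, and for each of them the error is at most $2\cdot2^{-j/2}\le3\omega$.

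Treat $1-\eta$ in the same way and subtract. The resulting $f$ has two hidden layers and weights at most $\delta^{-C}$. It satisfies $|f|\le J\log2$ everywhere, and $|f-g_\delta|\le12\omega$ wherever $\eta\in[0,1]$. Since $\beta<2d$, its number of nonzero parameters is at most
$$
C\sum_{j<J}2^{j/4}(2^{j/2}\delta)^{-d/\beta}\log\tfrac1\delta\le C\delta^{-d/\beta}\log\tfrac1\delta .
$$
This proves Theorem 2.2. ∎

### C.2 A Localization Inequality for Shallow Networks

Here and in Appendix C.3 we rescale the cube to $Q=[-5000,5000]^d$ and write its points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$. Put
$$
s=y-\tfrac12|x|^2,\qquad U_0=\{|x|\le8\},\qquad U_1=\{100\le|x|\le600\},
$$
$$
\Omega_i=U_i\times[-4600,4600],\qquad\Omega=\{|x|\le600,\ |y|\le4600\}.
$$
The numerical values serve only to keep various regions apart.

Fix three smooth cutoff functions with values in $[0,1]$. The function $\chi$ is supported in $[-4600,4600]$ and equals $1$ on $[-4400,4400]$. The functions $\chi_1$ on $\mathbb R^{d-1}$ and $\chi_2$ on $\mathbb R$ are supported in the unit ball and equal $1$ at the origin. For $\lambda\ge4$ and $g\in L^2(Q)$, define
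$$
\psi(x,y)=\chi_1(x)\chi_2(s)e^{-i\lambda s},\qquad\mathcal L(g)=\lambda^{-2}\int g\,\partial_y^2\psi ,
$$
$$
\Gamma_g(\tau x,\tau)=\int g(x,y)\,\partial_y^2\big[\chi(y)e^{-i\tau y}\big]dy,\qquad I_i(g)=\int_{U_i}\int_{|\tau|\ge\lambda/4}|\Gamma_g(\tau x,\tau)|^2\,\frac{d\tau}{\tau^4}\,dx .
$$
Thus $\mathcal L$ measures correlation with a curved wave in $\Omega_0$, and $I_i$ measures high-frequency energy in $\Omega_i$. Both $|\mathcal L|$ and $\sqrt{I_i}$ are seminorms that vanish on constants. By direct estimation and Plancherel's theorem,
$$
|\mathcal L(g)|\le C\|g\|_{L^1(\Omega_0)},\qquad I_i(g)\le C\|g\|^2_{L^2(\Omega_i)}.\tag{C.1}
$$

**Proposition C.1.** *Fix $K\ge1$ and let $\lambda$ be large. Let $f$ be a shallow network of width $N$ with $|f|\le F$ on $Q$, and let $t$ be a positive integer. If $N,F,t\le\lambda^K$, then*
$$
|\mathcal L(f)|^2\le C\,\frac{N}{t\lambda^d}\,\big(I_0(f)+t^4I_1(f)\big)+\lambda^{-3}.
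$$

If $f$ is nearly flat on $\Omega_1$, we may take $t$ large. The network then needs $t$ times more neurons to reproduce the wave in $\Omega_0$.

**The parameter measure.** A neuron with nonzero $y$-weight has its kink on a hyperplane $y=p\cdot x+b$. Write $v=(p,b)\in\mathbb R^d$. Let $\mu$ place at this point the neuron's outer weight times the absolute value of its $y$-weight. Then $\mu$ has at most $N$ atoms, and
$$
\int f(x,y)\varphi''(y)\,dy=\int\varphi(p\cdot x+b)\,d\mu(v),\qquad\varphi\in C_c^\infty(\mathbb R).\tag{C.2}
$$

Write $\chi_2(s)=\int h(\tau)e^{-i\tau s}d\tau$. Here $h$ is a Schwartz function with $h(0)>0$ and $\int h=1$. By (C.2), $\lambda^2\mathcal L(f)=\int T\,d\mu$, where
$$
T(v)=\int\psi(x,p\cdot x+b)\,dx=\int h(\tau-\lambda)J_\tau(v)\,d\tau,\qquad J_\tau(v)=\int\chi_1(x)e^{i\tau|x|^2/2}e^{-i\tau(x,1)\cdot v}dx .
$$
Stationary phase gives $|J_\tau|\le C(1+|\tau|)^{-(d-1)/2}$, uniformly in $v$. In particular, if the weights of $f$ are bounded by $B$, then
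$$
NB^2\ge c\,\lambda^{(d+3)/2}\,|\mathcal L(f)|.\tag{C.3}
$$

The proof of Proposition C.1 uses two lemmas. The first exploits the number of atoms.

**Lemma C.2.** *Let $\nu$ be a signed measure consisting of at most $N$ atoms. Let $\Xi,A\subset\mathbb R^d$ be compact, with $|A|>0$. Let $\Psi(v)=\int e^{-i\xi\cdot v}d\varrho(\xi)$ for a finite complex measure $\varrho$ on $\Xi$. Then*
$$
\Big|\int\Psi\,d\nu\Big|^2\le\frac{N\|\Psi\|_\infty^2}{|A|}\int_{\Xi+A-A}|\hat\nu|^2 .
$$

*Proof.* Define $H:L^2(\Xi+A)\to L^2(A)$ by $Hg(\alpha)=\int\hat\nu(\xi-\alpha)g(\xi)\,d\xi$. It has rank at most $N$, and its Hilbert–Schmidt norm satisfies $\|H\|_{\rm HS}^2\le|A|\int_{\Xi+A-A}|\hat\nu|^2$.

The operator $M:L^2(A)\to L^2(\Xi+A)$ given by $Mg=\varrho*g$ has norm at most $\|\Psi\|_\infty$. The kernel of $HM$ is $\int\Psi(v)e^{i(\alpha-\alpha')\cdot v}d\nu(v)$, so its trace is $|A|\int\Psi\,d\nu$. Finally,
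$$
|\operatorname{tr}HM|\le\sqrt N\,\|HM\|_{\rm HS}\le\sqrt N\,\|\Psi\|_\infty\|H\|_{\rm HS}.\qquad∎
$$

The second lemma replaces a bound on the weights. Let $\mathcal V$ be the set of $v$ whose hyperplane meets $\Omega$.

**Lemma C.3.** *Suppose that $N\le R$, that $|f|\le R$ on $\{|x|\le601,\ |y|\le4801\}$, and that all atoms of $\mu$ have $|p|\le R$. If $E$ is smooth on $\mathbb R^d$ and vanishes outside $\mathcal V$, then*
$$
\Big|\int E\,d\mu\Big|\le CR^9\,\|E\|_\infty^{1/2}\,\|E\|_{C^{2d+6}}^{1/2}.
$$

*Proof.* Take a smooth partition of unity by lattice translates of one function whose support has diameter at most $1/10$. At most $CN$ of its members have in their support an atom lying in $\mathcal V$, and only these contribute.

Fix such a member $\varphi$. There is an $x_0$ with $|x_0|\le600$ such that $|p\cdot x_0+b|<4700$ on the support of $\varphi$. The atoms of $\mu$ determine at most $R$ heights $p\cdot x_0+b$. We can therefore choose $y_+\in[4700,4800]$ and $y_-\in[-4800,-4700]$ at distance at least $2/R$ from all of them. Let $\mu'$ consist of the atoms with height in $(y_-,y_+)$. Then $\varphi\mu=\varphi\mu'$.

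If $|x-x_0|\le R^{-2}$, each height moves by at most $1/R$ when $x_0$ is replaced by $x$. Take a cutoff equal to $1$ on $[y_-,y_+]$ and supported within distance $1/R$ of this interval. Applying (C.2) to this cutoff times $e^{-i\tau y}$ gives
$$
|\widehat{\mu'}(\tau x,\tau)|\le CR(R+|\tau|)^2,\qquad|x-x_0|\le R^{-2},\quad \tau\in\mathbb R.\tag{C.4}
$$

Now let $\xi\in\mathbb R^d$ be arbitrary, and put $\xi_*=700R^2(1+|\xi|)(x_0,1)$. For $1\le|j|\le N$, the point $\xi+j\xi_*$ lies in the cone covered by (C.4), with $|\tau|\le CR^3(1+|\xi|)$. The matrix
$$
\big(\widehat{\mu'}(\xi+(j-l)\xi_*)\big)_{j,l=0}^N
$$
has rank at most $N$, so it cannot be strictly diagonally dominant. Hence $|\widehat{\mu'}(\xi)|\le CR^8(1+|\xi|)^2$.

The Fourier transform of $E\varphi$ is bounded both by $C\|E\|_\infty$ and by $C\|E\|_{C^{2d+6}}(1+|\xi|)^{-2d-6}$. Take the geometric mean of these bounds and apply Fourier inversion. We get
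$$
\Big|\int E\varphi\,d\mu'\Big|\le CR^8\|E\|_\infty^{1/2}\|E\|_{C^{2d+6}}^{1/2}.
$$
Summing over the at most $CN$ members finishes the proof. ∎

*Proof of Proposition C.1.* Call a quantity *negligible* if it is $O(\lambda^{-k})$ for every $k$, with constants depending only on $k,d,K$.

**Step 1: polynomially bounded slopes.** Put $\varepsilon_0=\lambda^{-7K-4}$, and consider $\tilde f(x,y)=f(x+y\epsilon,y)$ for $\epsilon\in\mathbb R^{d-1}$ with $|\epsilon|\le\varepsilon_0$. Along any segment in $Q$, the total variation of $f$ is at most $2F(N+1)$. Hence
$$
\|\tilde f-f\|^2_{L^2(\Omega)}\le CNF^2\varepsilon_0.
$$
By (C.1), passing between $f$ and $\tilde f$ affects the desired inequality only through constant factors and an additive term $O(\lambda^{-4})$.

A neuron with inner weight $(w',w_d)$, where $w'\ne0$, acquires the slope $|p|=|w'|/|w_d+w'\cdot\epsilon|$. This is the reciprocal of the distance from $\epsilon$ to a certain hyperplane. By a volume comparison, some $\epsilon$ is at distance at least $c\varepsilon_0/N$ from all these hyperplanes.

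We replace $f$ by the corresponding $\tilde f$. Lemma C.3 now applies with $R=\lambda^{8K+5}$ and gives the following rule:

> $(*)$ If $E$ vanishes outside $\mathcal V$, $\|E\|_\infty$ is negligible, and $\|E\|_{C^{2d+6}}\le\lambda^C$, then $\int E\,d\mu$ is negligible.

Fix a smooth function $\Theta$ that equals $1$ on $\{|v|\le5\}$ and is supported in $\{|v|\le6\}\subset\mathcal V$. Put $\nu=\Theta\mu$.

**Step 2: the test function.** Let
$$
\Psi=\int_{|\tau-\lambda|\le\lambda/4}h(\tau-\lambda)J_\tau\,d\tau.
$$
It has the form required in Lemma C.2, with
$$
\Xi=\{\tau(x,1):|x|\le1,\ |\tau-\lambda|\le\lambda/4\},\qquad\|\Psi\|_\infty\le C\lambda^{-(d-1)/2}.
$$

The difference $T-\Psi$ is uniformly negligible, since $h$ is a Schwartz function. If $|v|\ge5$ and $T(v)\neq0$, then $|b|\le|p|+\frac32$, which forces $|p|\ge2$. The phase of $J_\tau$ then has no stationary point on $\{|x|\le1\}$, and $|J_\tau(v)|\le C_k(1+|\tau|)^{-k}$ uniformly in such $v$. So $(1-\Theta)T$ is uniformly negligible as well.

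The derivatives of $T$ and $\Theta\Psi$ of order $l$ are $O(\lambda^l)$. Applying $(*)$ to $T-\Theta\Psi$ gives
$$
\lambda^2\mathcal L(f)=\int\Psi\,d\nu+\text{negligible}.\tag{C.5}
$$

**Step 3: reading $\hat\nu$ from $f$.** Write $\ell(\xi)=\xi'/\xi_d$ for $\xi=(\xi',\xi_d)$, and let
$$
\mathcal C=\{\xi:\ |\ell(\xi)|\le600,\ \lambda/4\le|\xi_d|\le12t\lambda\}.
$$
By (C.2), on $\mathcal C$ we have $\Gamma_f(\xi)=\int\chi(p\cdot\ell(\xi)+b)e^{-i\xi\cdot v}d\mu(v)$.

Fix a smooth $\chi_3$ that is supported in $\mathscr B(0,\frac14)$ and equals $1$ near the origin. We claim that, uniformly over $\xi$ with $\mathscr B(\xi,\lambda/4)\subset\mathcal C$,
$$
\hat\nu(\xi)=(2\pi)^{-d}\int\hat\Theta(\zeta)\chi_3(\zeta/\lambda)\,\Gamma_f(\xi-\zeta)\,d\zeta+\text{negligible}.\tag{C.6}
$$

The first term on the right equals $\int e^{-i\xi\cdot v}\Theta_\xi(v)\,d\mu(v)$, where
$$
\Theta_\xi(v)=(2\pi)^{-d}\int\hat\Theta(\zeta)\,a_v(\zeta)\,e^{i\zeta\cdot v}d\zeta,\qquad a_v(\zeta)=\chi_3(\zeta/\lambda)\,\chi\big(p\cdot\ell(\xi-\zeta)+b\big).
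$$
The function $e^{-i\xi\cdot v}(\Theta_\xi-\Theta)$ vanishes outside $\mathcal V$, and its $C^{2d+6}$ norm is at most $C(t\lambda)^{2d+6}$. By $(*)$, it remains to show that $\Theta_\xi-\Theta$ is uniformly negligible.

- If $|v|\le7$, the argument of $\chi$ is at most $7\cdot601<4400$ in absolute value. Thus $a_v=\chi_3(\cdot/\lambda)$, and the claim follows from the rapid decay of $\hat\Theta$.
- If $|v|>7$, then $\Theta(v)=0$ and
$$
\Theta_\xi(v)=(2\pi)^{-d}\int\Theta(u)\int a_v(\zeta)e^{i\zeta\cdot(v-u)}d\zeta\,du.
$$
Here $|v-u|\ge|v|/7$. Since $|\partial^\alpha\ell|\le C_\alpha\lambda^{-|\alpha|}$ on $\mathcal C$, we have $|\partial^\alpha a_v|\le C_\alpha(|v|/\lambda)^{|\alpha|}$. Integrating by parts $k$ times in $\zeta$ gives $|\Theta_\xi(v)|\le C_k\lambda^{d-k}$.

This proves (C.6).

**Step 4: a progression of frequency blocks.** For $z\in\mathbb R^{d-1}$ with $200\le|z|\le400$, define
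$$
A=\bigcup_{j=0}^{t-1}\mathscr B\big(10j\lambda(z,1),\lambda/8\big),\qquad D_j=10j\lambda(z,1)+\{|\xi'|\le2\lambda,\ \lambda/4\le\xi_d\le2\lambda\}.
$$
Then $|A|\ge ct\lambda^d$ and
$$
\Xi+A-A+\mathscr B(0,\lambda/4)\subset\bigcup_{|j|<t}D_j.
$$
On $D_0$ we have $\ell(\xi)\in U_0$. On $D_j$ with $j\ne0$,
$$
8|j|\lambda\le|\xi_d|\le12|j|\lambda,\qquad|\ell(\xi)-z|\le\frac{2+2|z|}{8|j|}\le\frac{|z|}2 ,
$$
so $\ell(\xi)\in U_1$. In particular, all these sets lie in $\mathcal C$.

Combining (C.5), Lemma C.2, (C.6) and Young's convolution inequality, we obtain
$$
\lambda^4|\mathcal L(f)|^2\le\frac{CN}{t\lambda^{2d-1}}\sum_{|j|<t}\int_{D_j}|\Gamma_f|^2+\text{negligible}.\tag{C.7}
$$
The substitution $\xi=\tau(x,1)$ has Jacobian $|\tau|^{d-1}$. Hence the integral over $D_0$ is at most $C\lambda^{d+3}I_0(f)$.

Now average over $z$ uniformly in its shell. For fixed $\xi$, the condition $\xi\in D_j$ determines $j$ through $\xi_d$. If $j\ne0$, it also confines $z$ to a ball of radius $1/(5|j|)$, which has probability at most $C(\lambda/|\xi_d|)^{d-1}$. This factor offsets the Jacobian. The average of the sum over $j\neq0$ is therefore at most
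$$
C\lambda^{d-1}\int_{U_1}\int_{8\lambda\le|\tau|\le12t\lambda}|\Gamma_f(\tau x,\tau)|^2\,d\tau\,dx\le C\lambda^{d+3}t^4I_1(f).
$$
Substituting both bounds into (C.7) proves the proposition. ∎

### C.3 Proof of Theorem 2.3 and Theorem 2.4

In both proofs $P_X$ is uniform and $u=f-f^*$. Rescaling the cube changes Hölder norms and $y$-weights only by constant factors.

*Proof of Theorem 2.3.* Let $\chi_4:\mathbb R^{d-1}\to[0,1]$ be smooth, equal to $1$ on $U_0$ and equal to $0$ for $|x|\ge100$. Put $\lambda=(c_1/\delta)^{1/\beta}$, where $c_1$ is chosen below, and
$$
\eta=c_0\Big(1-\chi_4(x)+\chi_4(x)\,\lambda^{-\beta}e^{\cos(\lambda s)}\Big).
$$
The derivatives of order $j$ of the oscillating term are $O(\lambda^{j-\beta})$, so its Hölder-$\beta$ norm is bounded uniformly in $\lambda\ge1$. For a small $c_0=c_0(d,\beta,r)$ we therefore have $0<\eta\le\frac12$ and $P\in\mathcal H_*$.

On $\Omega_1$ the logit $f^*$ is constant. On $\Omega_0$ it equals a constant plus $\cos(\lambda s)+O(\lambda^{-\beta})$. Consequently
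$$
I_1(f^*)=0,\qquad I_0(f^*)\le C,\qquad\mathcal L(f^*)=-\pi h(0)\int\chi_1+o(1).
$$

Suppose that $\mathcal E_P^\phi(f)\le\delta$. Lemma A.1(a) gives, with $C$ independent of $c_1$,
$$
\int_{\Omega_0}\frac{u^2}{2+|u|}\le Cc_1,\qquad\int_{\Omega_1}\frac{u^2}{2+|u|}\le C\delta .
$$
By the Cauchy–Schwarz inequality, the first bound implies
$$
\|u\|_{L^1(\Omega_0)}^2\le Cc_1\big(1+\|u\|_{L^1(\Omega_0)}\big).
$$
Fixing $c_1$ small and using (C.1), we obtain $|\mathcal L(f)|\ge c$. Since $|u|\le CF$, we also have $I_0(f)\le CF$ and $I_1(f)\le CF\delta$.

We may assume $NF\le\delta^{-d/\beta-1/4}$, as otherwise there is nothing to prove. Proposition C.1 then applies with $t=\lceil\delta^{-1/4}\rceil$. It gives $c\le CNF/(t\lambda^d)$, which is the assertion.

For later use, if the weights are bounded by $B$, then (C.3) gives
$$
NB^2\ge c\,\delta^{-\frac{d+3}{2\beta}}.\tag{C.8}
$$
This bound does not need the assumption on $NF$. ∎

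*Proof of Theorem 2.4.* Take $\eta=c_0s^2$ on $Q$, and extend it to $\mathbb R^d$ with a smooth cutoff. For small $c_0$ we have $\eta\le\frac12$ and $P\in\mathcal H_*$. On $Q$, the logit is $2\log|s|$ plus a smooth function.

Put $\rho=\delta^{1/3}$ and $\lambda=c_1/(F\rho)$, where $c_1$ is chosen below. We may assume $F^d\le\delta^{-(2d-1)/6}$, so that $\lambda\ge c_1\delta^{-1/(6d)}$.

The distribution $(\log|s|)''$ has Fourier transform $\pi|\tau|$. Hence
$$
\mathcal L(f^*)=2\pi\lambda^{-2}\Big(\int\chi_1\Big)\int|\tau|h(\tau-\lambda)\,d\tau+O(\lambda^{-2})=\frac{2\pi\int\chi_1+o(1)}{\lambda}.
$$
The same fact gives $|\Gamma_{f^*}(\tau x,\tau)|\le C|\tau|$ for $x\in U_0$ and $|\tau|\ge1$, so $I_0(f^*)\le C/\lambda$.

On $\Omega_1$ we have $s\le-400$, so $f^*$ is smooth there. Thus $I_1(f^*)=O(\lambda^{-k})$ for every $k$, and in particular $I_1(f^*)\le C\delta$.

Suppose that $\mathcal E^\phi_P(f)\le\delta$. Where $|s|\ge\rho$ we have $|u|\le CF$, and Lemma A.1(a) gives
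$$
\int_{Q\cap\{|s|\ge\rho\}}s^2u^2\le CF\delta.
$$
Since $|u|\le F+C+2\big|\log|s|\big|$, we also have $\int_{Q\cap\{|s|<\rho\}}|u|^l\le CF^l\rho$ for $l=1,2$. Using the Cauchy–Schwarz inequality for the first bound below, we conclude that
$$
\|u\|_{L^1(\Omega_0)}\le CF\rho,\qquad\|u\|^2_{L^2(\Omega_0)}\le CF^2\rho,\qquad\|u\|^2_{L^2(\Omega_1)}\le CF\delta ,
$$
with $C$ independent of $c_1$. Fix $c_1$ small. Then (C.1) yields
$$
|\mathcal L(f)|\ge c/\lambda,\qquad I_0(f)\le CF^2\rho,\qquad I_1(f)\le CF\rho^3.
$$

We may assume $N\le\delta^{-(2d-1)/6}$. Proposition C.1 with $t=\lceil\rho^{-1/2}\rceil$ gives
$$
N\ge\frac{c\,t\lambda^{d-2}}{F^2\rho}\ge cF^{-d}\rho^{-(d-1/2)}=cF^{-d}\delta^{-(2d-1)/6}.
$$

If the weights are bounded by $B$, then (C.3) also gives, without the assumption on $N$,
$$
NB^2\ge cF^{-\frac{d+1}2}\delta^{-\frac{d+1}6}.\tag{C.9}
$$
∎

### C.4 Proof of Theorem 2.5

We show that a class rich enough for the preceding examples must overfit when $\eta$ is constant. Let $(\gamma,\gamma')$ be either
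$$
\Big(\frac d\beta+\frac14,\ \frac{d+3}{2\beta}\Big)\qquad\text{or}\qquad\Big(\frac{2d-1}6,\ \frac{d+1}6\Big).
$$
In both cases a direct calculation, using $d\ge2$, gives
$$
\gamma'>\gamma\,\frac{d+3}{2d}-\frac12 .\tag{C.10}
$$
Put $\delta=n^{-1/(1+\gamma)}$ and $\mathcal F=\mathcal F_d(1,N,S,B,F)$. It suffices to prove the lower bound $\delta(\log n)^{-C}$ for each pair. We may assume that the worst-case expected excess risk is less than $\delta$.

**Step 1: the class is large.** The distribution with $\eta\equiv0$ gives $\log(1+e^{-F})<\delta$, so $F\ge\log\frac1\delta-1$.

For the distribution in Theorem 2.3 or Theorem 2.4, respectively, some member of $\mathcal F$ has excess risk at most $\delta$. Let $N_0\le\min\{N,S\}$ be the number of its neurons with nonzero outer weight. We apply those theorems and (C.8), (C.9) with the output bound $(\log n)^\kappa$. This gives
$$
N_0\ge\delta^{-\gamma}(\log n)^{-C_1},\qquad N_0B^2\ge\delta^{-\gamma'}(\log n)^{-C_1}.\tag{C.11}
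$$

A neuron of mass $|a|$ is a sum of at most $1+|a|/B^2$ neurons with parameters bounded by $B$, and each neuron has $d+2$ parameters. Therefore $\mathcal F$ contains every shallow network that is bounded by $F$ on the cube and has
$$
\text{width}\le\frac{N_0}{2d+4},\qquad\text{mass}\le\frac{N_0B^2}{2d+4}.\tag{C.12}
$$

**Step 2: the class can fit noise.** Let $M=m^d$ be the largest $d$th power not exceeding $\delta^{-\gamma}(\log n)^{-C_1-1}$. Then $M\le n\delta$. Let $P_X$ be uniform on the points $x_j=j/m$ for $j\in\{1,\dots,m\}^d$, and let $\eta\equiv\eta_0=\min\{r,\frac12\}$. This distribution belongs to $\mathcal H_*$. Put
$$
Z_j=\frac1n\sum_{i=1}^n\mathbf 1_{\{X_i=x_j\}}\big(\mathbf 1_{\{Y_i=1\}}-\eta_0\big).
$$
We have $\mathbb EZ_j^2=\eta_0(1-\eta_0)/(nM)$ and, since $M\le n$, $\mathbb EZ_j^4\le C/(nM)^2$. Hölder's inequality then gives
$$
\mathbb E\sum_j|Z_j|\ge\theta:=c_2\sqrt{M/n}
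$$
for some constant $c_2\in(0,1]$.

With $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, define
$$
g(x)=\sum_j\operatorname{sgn}(Z_j)\prod_{l=1}^d\operatorname{sinc}^2\big(m(x)_l-j_l\big).
$$
This function satisfies $g(x_j)=\operatorname{sgn}Z_j$, $|g|\le1$ and $\|g\|_1\le1$. Hence $\|g\|_2\le1$. Its spectrum lies in $[-2\pi m,2\pi m]^d$.

Let $\tilde g$ be the network from Lemma B.1 with accuracy $\frac12$. The network $f^*+\theta\tilde g$ is bounded by a constant on the cube. Its width is at most $CM(\log n)^{1/4}$, and its mass is at most $C+C\sqrt\delta\,M^{(d+3)/(2d)}$. By (C.10)–(C.12), it belongs to $\mathcal F$ for large $n$.

**Step 3: the ERM overfits.** For any function $u$, the empirical risk of $f^*+u$ minus that of $f^*$ equals
$$
\frac1n\sum_{i=1}^nD(u(X_i))-\sum_jZ_ju(x_j),\qquad D(t)=\mathrm{KL}\big(\eta_0\|\bar l(f^*+t)\big)\in[0,t^2/8].
$$
Put $\hat u=\hat f_n-f^*$. Comparing $\hat f_n$ with $f^*+\theta\tilde g$ gives
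$$
\sum_jZ_j\hat u(x_j)\ge\frac\theta2\sum_j|Z_j|-\frac9{32}\theta^2 .
$$
Take expectations and apply the Cauchy–Schwarz inequality, using $\mathbb E\sum_jZ_j^2\le1/n$. We obtain
$$
\frac1M\,\mathbb E\sum_j\hat u(x_j)^2\ge\frac nM\Big(\frac{7\theta^2}{32}\Big)^2\ge c\,\frac Mn .
$$
Since $|\hat u|\le CF$, Lemma A.1(a) yields
$$
\mathbb E\,\mathcal E^\phi_P(\hat f_n)\ge\frac{cM}{nF}\ge\delta(\log n)^{-C}.\qquad∎
$$
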